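# Nested Convex-Body Chasing with Projections and Near-Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nested convex-body chasing in $\mathbb R^d$ when the current set is accessible only through exact Euclidean projections. Repeated projection is cheap, but its known competitive ratio is $O(d^{(d+1)/2})$. Sarkar and Chakrabartty obtained polynomial dimension dependence for online optimization on shrinking sets by using a much heavier chaser. They asked whether projections would suffice.

We give a randomized chaser that makes at most two projections per round, stores $O(d\log T)$ real numbers over $T$ rounds, and is $O(d^3\log^2 d)$-competitive in expectation. A variant with the same memory has the nearly optimal ratio $O(\sqrt{d\log d})$. It makes $2T$ projections, plus an expected $\widetilde O(d^{16})$ for each doubling of the offline cost. Both ratios are independent of $T$ and hold against adversaries that see past actions but not internal randomness.

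For strongly convex constrained online optimization, this gives dimension-free $O(\log T)$ regret and expected violation $O(\sqrt{d\log d}\,\log T)$, using loss subgradients and $d^{O(1)}$ projections per round. For a fixed strongly convex objective, it gives expected movement $O(\sqrt{d\log d\,\log T})$, using constrained minimization and sublevel-set projections. A separate argument treats linear losses with two projections per round. It gives $O(\sqrt T)$ regret and $O(d\log T)$ violation in expectation, provided the adversary does not see the current action.

## 1 Introduction

Many online algorithms stay feasible by projecting. When the feasible set shrinks over time, projection is the shortest way to restore feasibility, but it leaves the learner on the boundary, where the next small cut can reach it. The resulting path is only known to be within a factor $O(d^{(d+1)/2})$ of the best offline path [1]. Nested convex-body chasers move toward the middle of the set and achieve a factor of order $\sqrt d$ [9, 11].

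Sarkar and Chakrabartty [17] brought this improvement to two models. One is convex optimization with nested evolving feasible sets (CONES), where a fixed objective is minimized with little movement. The other is constrained online convex optimization (COCO), where losses and constraints arrive after the action. Their algorithms call a chaser of ratio $O(\sqrt{d\log d})$ as a black box. They ask whether the same dimension dependence is possible with only projections, separation queries, or first-order information.

We answer this question for projections. The difficulty is to keep the learner's own memory and work small. With no such restriction, one projection per round is enough: run any chaser on the polyhedron cut out by past projections, and play the projection of its previous position. This loses a factor of three, but it stores up to $T$ halfspaces and performs all of the chaser's computation. One can instead estimate a Steiner point by sampling, but then the number of samples per round grows with $T$ [2].

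**The main algorithmic idea.** We first solve a coarse problem, which is to keep a point within distance $\varepsilon$ of a shrinking set that meets the unit ball. An approximate centroid needs to be replaced only $N=O(d\log(1/\varepsilon))$ times. Around each centroid we start a copy of the same algorithm, scaled down by $\varepsilon$. If $N\varepsilon<1$, the costs of successive scales form a convergent series. Hence no centroid needs relative accuracy better than $1/\mathrm{poly}(d)$, however long the input is.

At that accuracy a centroid can be found by a Langevin chain that stores no matrix and makes one projection per step. We take one step per round, so the set keeps shrinking while the chain runs. The key estimate bounds the resulting error by the decrease of a smoothed log-volume. Thus a computation either returns a good center with constant probability, or the adversary has already given up a constant fraction of the volume.

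### 1.1 Results

Let $\Lambda=\log(1+d)$, and let $\widetilde O$ hide powers of $\Lambda$. Memory counts the real numbers kept by the learner. It excludes the oracle's representation of the set.

**Nested chasing.** Algorithm 1 stores $O(d\log(eT))$ numbers and has two modes (Theorem 4.5).

| Mode | Ratio in expectation | Projections |
|---|---|---|
| Gradual | $\rho_1=O(d^3\Lambda^2)$ | at most $2$ in every round |
| Immediate | $\rho_0=O(\sqrt{d\Lambda})$ | $2T$, plus an expected $\widetilde O(d^{16})$ per doubling of the offline cost |

On a domain of known diameter $D$, the additive term is paid once and the expected movement is $O(\sqrt{d\Lambda}\,D)$. Over long horizons, nearly optimal chasing then needs about twice as many projections as repeated projection does. The exponents are large, and we have not optimized them.

**Strongly convex CONES.** For a $G$-Lipschitz, $\mu$-strongly convex objective, we obtain nonpositive regret and expected movement $O(\rho_0\sqrt{GD\log(eT)/\mu})$ (Theorem 5.1). This is the bound of [17], achieved with the constrained minimizations and sublevel-set projections of the original CONES algorithms [15].

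**COCO from subgradients and projections.** Let $\rho\in\{\rho_0,\rho_1\}$, and let the constraints be $G_g$-Lipschitz. For strongly convex losses, Theorem 6.1 gives
$$
\mathsf{Reg}_T=O\Big(\frac{G^2}{\mu}\log(eT)\Big),\qquad 
\mathbb E\,\mathsf{CCV}_T=O\Big(\rho\,\frac{GG_g}{\mu}\log(eT)\Big).
$$
The dimension factor in [17] is $d\Lambda$ for both quantities. Ours is $1$ for regret and $\rho$ for violation. Each round uses three projections with $\rho_1$, or $\widetilde O(d^{15})$ with $\rho_0$. For convex losses the bounds are $O(GD\sqrt T)$ and $O(\rho G_gD\sqrt T)$.

**COCO with two calls per round.** If the adversary does not see the current action, two constrained minimizations per round give expected regret $O(GD\sqrt T)$ and expected violation $O(G_gDd\log(eT))$ (Theorem 6.3). For linear losses, both calls are projections.

## 2 Related work

**Convex-body chasing.** Friedman and Linial [13] introduced the problem and proved the $\Omega(\sqrt d)$ lower bound. Bansal et al. [4] gave the first bound for nested sets, together with the doubling reduction used below. Argue et al. [1] obtained $O(d\log d)$ by combining centroids with a recursion on thin directions. Bubeck et al. [9] obtained $O(\sqrt{d\log d})$ from a weighted centroid and a second chaser in directions of small variance. Our use of a Gaussian-weighted centroid and a volume potential comes from these two papers. We recurse on scale, so no subspace has to be stored.

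Chen, Liang, and Wang [11] recently attained the optimal ratio $O(\sqrt d)$. Their algorithm also keeps centers at several scales. It evaluates nested expectations exactly and maintains centers for every realization of its perturbations. To our knowledge, no earlier chaser combines a polynomial ratio, near-linear memory, and a number of queries per round independent of $T$.

**Sampling.** Cutting through a sampled centroid is due to Bertsimas and Vempala [5]. Langevin sampling with a squared-distance penalty was studied by Brosse et al. [8]. Our Lemma 4.1 adapts the convex-optimization analysis of Durmus, Majewski, and Miasojedow [12] to an increasing sequence of potentials.

**Online optimization on shrinking sets.** Sinha and Vaze [19] proved dimension-free $O(\sqrt T\log T)$ violation for COCO. Sarkar and Sinha [18] showed that projected gradient descent has violation $O(\sqrt T)$ for convex losses and $O(\log T)$ for strongly convex losses, with a dimension factor from the theory of self-contracted curves. In the plane, $O(T^{1/3})$ is known for convex losses [3]. CONES was introduced in [15]. The loss tests in Sections 5 and 6.1 follow [15, 17]. Section 6.2 uses the perturbed leader [14] with the noise of objective perturbation [10].

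**Access used by the algorithms.** We assume exact projections, exact real arithmetic, and exact sampling of the noise. Separation oracles behave differently under memory limits. Blanchard [6] showed that, with nearly linearly many bits and $e^{-d^{o(1)}}\le\epsilon\le d^{-1/2}$, finding a point of a set containing an $\epsilon$-ball can take $\epsilon^{-2+o(1)}$ separation queries.

**Organization.** Section 3 gives the models and the potential. Section 4 constructs the chaser. Sections 5 and 6 treat CONES and COCO.

## 3 Models and a volume potential

### 3.1 Chasing through projections

The learner starts at $x_0$ and receives nonempty closed convex sets $K_1\supseteq K_2\supseteq\cdots$. In round $t$ it may query the projection $\Pi_t$ onto $K_t$, and it must output $x_t\in K_t$. Earlier sets cannot be queried. If the input ends at round $\tau\le T$, put
$$
\mathsf M=\sum_{t=1}^{\tau}\|x_t-x_{t-1}\|,\qquad \mathsf{OPT}=\operatorname{dist}(x_0,K_\tau).
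$$
The adversary chooses each set, and when to stop, from the earlier outputs. It does not see the queries or the learner's random numbers. We condition on any randomness of its own. A chaser is $\rho$-competitive if $\mathbb E\,\mathsf M\le\rho\,\mathbb E\,\mathsf{OPT}$ against every such adversary.

Projections are nonexpansive. For $K'\subseteq K$, the Pythagorean inequality gives
$$
\|\Pi_{K'}b-\Pi_Kb\|^2\le \operatorname{dist}(b,K')^2-\operatorname{dist}(b,K)^2. \tag{1}
$$

### 3.2 CONES and COCO

Let $X$ be compact and convex with diameter $D>0$. Objectives and losses are convex and $G$-Lipschitz on $X$.

In CONES, an objective $f$ is fixed. The learner sees a nonempty compact convex set $S_t\subseteq S_{t-1}$, where $S_0=X$, and then plays $x_t\in S_t$. Its regret at time $t$ is $\sum_{s\le t}f(x_s)-t\min_{S_t}f$. Its movement is $\sum_{t\ge2}\|x_t-x_{t-1}\|$.

In COCO, the learner plays $x_t\in X$ before a loss $f_t$ and a convex $G_g$-Lipschitz constraint $g_t$ are revealed. Put $S_t=S_{t-1}\cap\{g_t\le0\}$ and assume $S_T\ne\emptyset$. Then
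$$
\mathsf{Reg}_T=\sum_{t}f_t(x_t)-\min_{x\in S_T}\sum_t f_t(x),\qquad \mathsf{CCV}_T=\sum_t[g_t(x_t)]_+ .
$$

### 3.3 A smoothed volume

Write $m(\nu)$ for the mean of a law $\nu$, $W_2$ for the Wasserstein distance, and $\operatorname{Ent}(\nu)=\int\nu\log\nu$. We use three published facts.

- **(F1)** [16, Lemmas 5.4, 5.5, 5.7] A real log-concave variable $\xi$ with mean $0$ and variance $1$ has density at most $1$. It satisfies $\Pr(\xi\ge0)\ge1/e$ and $\Pr(|\xi|>s)\le e^{1-s}$.
- **(F2)** [7] If $\pi\propto e^{-U}$ and $U$ is $\alpha$-strongly convex, then $W_2^2(\nu,\pi)\le2\,\mathrm{KL}(\nu\|\pi)/\alpha$. The same bound therefore holds for $\|m(\nu)-m(\pi)\|^2$.
- **(F3)** [12, Lemma 5] Let $\nu,\pi$ have finite second moments, with $\operatorname{Ent}(\pi)<\infty$, and let $\nu'=\nu*\mathcal N(0,2hI)$. Then $2h(\operatorname{Ent}\nu'-\operatorname{Ent}\pi)\le W_2^2(\nu,\pi)-W_2^2(\nu',\pi)$.

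Fix $\varepsilon\in(0,1/4]$ and set
$$
\alpha=d\log(1+160/\varepsilon^2)\ge7d,\qquad \beta=160\alpha/\varepsilon^2 .
$$
Call a closed convex set $K$ *admissible* if $\operatorname{dist}(0,K)\le1$. Define
$$
U_K(x)=\frac\alpha2\|x\|^2+\frac\beta2\operatorname{dist}(x,K)^2,\qquad 
\pi_K\propto e^{-U_K},\qquad 
\Phi(K)=-\log\frac{\int e^{-U_K}}{\int e^{-\alpha\|x\|^2/2}} .
$$
The function $U_K$ is $\alpha$-strongly convex. Its gradient $\alpha x+\beta(x-\Pi_Kx)$ is $L$-Lipschitz with $L=\alpha+\beta$, and it costs one projection.

**Lemma 3.1 (The potential).** Let $K'\subseteq K$ be admissible.

1. $0\le\Phi(K)\le\Phi(K')\le\alpha$, and $\pi_{K'}\le e^{\Phi(K')-\Phi(K)}\pi_K$.
2. $\mathbb E_{\pi_K}\|x\|^2\le2$, and $\pi_K\{\operatorname{dist}(x,K)>\varepsilon/4\}\le1/10$.

*Proof.* All of part 1 except the upper bound follows from $\frac\alpha2\|x\|^2\le U_K\le U_{K'}$. Choose $p\in K'$ with $\|p\|\le1$. A Gaussian integral gives
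$$
\Phi(K')\le\Phi(\{p\})=\frac d2\log\Big(1+\frac\beta\alpha\Big)+\frac{\alpha\beta\|p\|^2}{2(\alpha+\beta)}\le\alpha .
$$
For part 2, integration by parts gives $\mathbb E_{\pi_K}\langle\nabla U_K(x),x-p\rangle=d$. Also $\langle x,x-p\rangle\ge(\|x\|^2-1)/2$ and $\langle x-\Pi_Kx,x-p\rangle\ge\operatorname{dist}(x,K)^2$. Hence
$$
\frac\alpha2\,\mathbb E\|x\|^2+\beta\,\mathbb E\operatorname{dist}(x,K)^2\le d+\frac\alpha2\le\alpha .
$$
Markov's inequality finishes the proof. ∎

The next lemma shows that an approximate centroid cannot be cut off unless the potential rises.

**Lemma 3.2 (Approximate centroids survive).** There is a universal $\gamma\in(0,1/10]$ with the following property. If $K'\subseteq K$ are admissible, $\mathrm{KL}(\nu\|\pi_K)\le3\gamma$, and $\Phi(K')\le\Phi(K)+\gamma$, then $\operatorname{dist}(m(\nu),K')\le\varepsilon/4$.

*Proof.* Suppose the distance is larger. Let $u$ be the unit vector from $\Pi_{K'}m(\nu)$ toward $m(\nu)$. Every point of the halfspace $H=\{x:\langle u,x-m(\nu)\rangle\ge0\}$ is more than $\varepsilon/4$ from $K'$. Lemma 3.1 gives
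$$
\pi_K(H^c)\ge e^{-\gamma}\pi_{K'}(H^c)\ge0.9\,e^{-\gamma}>0.8 .
$$
Let $\xi$ be $\langle u,x\rangle$, normalized to have mean $0$ and variance $1$ under $\pi_K$. It is log-concave under $\pi_K$. By the tail bound in (F1), $\log\mathbb E_{\pi_K}e^{s\xi}\le C_0s^2$ for $0\le s\le1/2$, with $C_0$ universal. The variational formula for relative entropy, with $s=\sqrt\gamma$, gives
$$
\mathbb E_\nu\xi\le(3\gamma+C_0s^2)/s=(3+C_0)\sqrt\gamma .
$$
Choose $\gamma$ so that this is at most $1/10$. Then $H\supseteq\{\xi\ge1/10\}$, and (F1) gives $\pi_K(H)\ge1/e-1/10>0.2$. This is a contradiction. ∎

## 4 Chasing: coarse centers at many scales

### 4.1 Computing a center while the set shrinks

Set
$$
h=\frac{\gamma}{Ld},\qquad 
M=\Big\lceil\frac1h\Big(\frac1\gamma+\frac{16d}{\alpha^2\varepsilon^2}\Big)\Big\rceil
=O\Big(\frac{\alpha d}{\varepsilon^2}+\frac{d^2}{\alpha\varepsilon^4}\Big). \tag{2}
$$
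The routine $\mathrm{Center}(\varepsilon)$ has $M+1$ steps. Step $k$ makes one projection onto a set $K^{(k)}$. Starting from $Y_0=0$, the first $M$ steps compute
$$
Y_k=Y_{k-1}-h\nabla U_{K^{(k)}}(Y_{k-1})+\sqrt{2h}\,Z_k
$$
with independent standard Gaussian vectors $Z_k$. The last step projects $\bar Y=\frac1M\sum_kY_k$ onto the ball of radius $2$ about the origin, and then onto $K^{(M+1)}$. The result $z$ is the output. Only the current iterate and the running sum are stored.

In the next two lemmas, $K^{(0)}\supseteq K^{(1)}\supseteq\cdots\supseteq K^{(M+1)}$ are admissible and do not depend on the $Z_k$. Write $K^-=K^{(0)}$ and $K^+=K^{(M+1)}$.

**Lemma 4.1 (Sampling on shrinking sets).** Let $\nu$ be the average of the laws of $Y_1,\dots,Y_M$. Then
$$
\mathrm{KL}(\nu\|\pi_{K^-})\le\Phi(K^+)-\Phi(K^-)+2\gamma,\qquad 
\mathbb E\|\bar Y-m(\nu)\|^2\le\varepsilon^2/8 .
$$

*Proof.* Let $\nu_k$ be the law of $Y_k$, and let $\pi=\pi_{K^+}$. For a law $\sigma$, put
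$$
\mathcal F_K(\sigma)=\int U_K\,d\sigma+\operatorname{Ent}\sigma=\mathrm{KL}(\sigma\|\pi_K)+\Phi(K)+c,
$$
where $c$ depends on neither $K$ nor $\sigma$.

Fix $k$, write $U=U_{K^{(k)}}$, and let $x^+=x-h\nabla U(x)$. Since $h\le1/L$, for every $y$,
$$
U(x^+)\le U(y)+\langle\nabla U(x),x-y\rangle-\frac h2\|\nabla U(x)\|^2
=U(y)+\frac{\|x-y\|^2-\|x^+-y\|^2}{2h}.
$$
Integrate over an optimal coupling of $\nu_{k-1}$ and $\pi$. Adding the Gaussian noise raises the expectation of $U$ by at most $Lhd=\gamma$. Combining this with (F3) gives
$$
\mathcal F_{K^{(k)}}(\nu_k)-\mathcal F_{K^{(k)}}(\pi)\le\frac{W_2^2(\nu_{k-1},\pi)-W_2^2(\nu_k,\pi)}{2h}+\gamma .
$$
By nesting, $\mathcal F_{K^-}\le\mathcal F_{K^{(k)}}\le\mathcal F_{K^+}$. The left side is therefore at least
$$
\mathcal F_{K^-}(\nu_k)-\mathcal F_{K^+}(\pi)=\mathrm{KL}(\nu_k\|\pi_{K^-})+\Phi(K^-)-\Phi(K^+).
$$
Average over $k$. Lemma 3.1 gives $W_2^2(\nu_0,\pi)\le2$, and (2) gives $hM\ge1/\gamma$. Convexity of relative entropy proves the first claim.

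Each map $x\mapsto x^+$ is $(1-\alpha h)$-Lipschitz. Replacing $Z_k$ by an independent copy $Z_k'$ therefore changes $\bar Y$ by at most $\sqrt{2h}\,\|Z_k-Z_k'\|/(\alpha hM)$. Since $\mathbb E\bar Y=m(\nu)$, the Efron–Stein inequality, summed over coordinates, gives
$$
\mathbb E\|\bar Y-m(\nu)\|^2\le\frac{2d}{\alpha^2hM}\le\frac{\varepsilon^2}8 .\qquad∎
$$

Call the output $z$ *durable* if every admissible $K'\subseteq K^+$ with $\operatorname{dist}(z,K')>\varepsilon$ has $\Phi(K')>\Phi(K^-)+\gamma$. The definition covers sets $K'$ chosen after $z$ is seen.

**Lemma 4.2 (Quality of a center).** The output satisfies $z\in K^+$ and $\|z\|\le3$. It is durable with probability at least $1/2$. If $K^-=K^+=K$, then $\mathbb E\|z-m(\pi_K)\|\le\varepsilon+\alpha^{-1/2}$.

*Proof.* Nonexpansiveness gives $\|z\|\le\|\Pi_{K^+}0\|+2\le3$. If $\Phi(K^+)>\Phi(K^-)+\gamma$, every output is durable, so assume otherwise.

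Lemma 4.1 then gives $\mathrm{KL}(\nu\|\pi_{K^-})\le3\gamma$. Write $m=m(\nu)$. By (F2) and Lemma 3.1, $\|m\|\le\sqrt2+\sqrt{6\gamma/\alpha}\le2$. The projection onto the ball fixes $m$, so $\|z-\Pi_{K^+}m\|\le\|\bar Y-m\|$. Lemma 3.2, applied to $K^+$, yields
$$
\|z-m\|\le\|\bar Y-m\|+\varepsilon/4. \tag{3}
$$
By Chebyshev's inequality, $\|\bar Y-m\|\le\varepsilon/2$ with probability at least $1/2$. On this event, take any admissible $K'\subseteq K^+$ with $\Phi(K')\le\Phi(K^-)+\gamma$. Lemma 3.2 and (3) give $\operatorname{dist}(z,K')\le\varepsilon$. Thus $z$ is durable.

If $K^-=K^+=K$, then (F2) gives $\|m-m(\pi_K)\|\le\sqrt{4\gamma/\alpha}\le\alpha^{-1/2}$. Take expectations in (3). ∎

### 4.2 The chaser

Put $N(\varepsilon)=2(1+\alpha/\gamma)$. We use two accuracies,
$$
\varepsilon_1=\frac{c_1}{d\Lambda},\qquad \varepsilon_0=\varepsilon_1^{7/2},
$$
where the universal constant $c_1$ is small enough that $N(\varepsilon_1)\varepsilon_1\le1/4$ for all $d$. Let $\alpha_i,N_i,M_i$ be the parameters at accuracy $\varepsilon_i$. Then
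$$
\alpha_i,\,N_i=\Theta(d\Lambda),\qquad M_1=O(d^5\Lambda^3),\qquad M_0=\widetilde O(d^{15}). \tag{4}
$$

The algorithm keeps a stack of *frames*. A frame has an anchor $a$ and a radius $r$. The bottom frame is the *root*, and every other frame is a child of the one beneath it. A frame works in *cycles*. Each cycle runs $\mathrm{Center}$ on the rescaled sets $(K_t-a)/r$ and maps the output back to a point $z$. There are two kinds of frames.

- A *gradual* frame has a depth $j\ge0$. Its cycle consists of $4^j$ idle steps followed by $\mathrm{Center}(\varepsilon_1)$, at one step per round. It then pushes a gradual child $(z,\varepsilon_1r)$ of depth $j+1$. The idle steps serve only to keep the stack short.
- An *immediate* frame runs all of $\mathrm{Center}(\varepsilon_0)$ in one round. It then pushes a gradual child $(z,\varepsilon_0r)$ of depth $0$.

In gradual mode, roots are gradual frames of depth $0$. In immediate mode, roots are immediate frames.

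> **Algorithm 1: Multiscale chasing.** Start with an empty stack. In round $t$:
>
> 1. If the stack is empty, play $x_t=\Pi_t(x_0)$. If $x_t\ne x_0$, push the root $(x_0,\,2\|x_t-x_0\|)$. End the round.
> 2. Otherwise, let $(a,r)$ be the top frame. Compute $p=\Pi_t(a)$ and $\delta=\|p-a\|$.
> 3. *Failed round.* If $\delta>r$, play $p$ and pop the top frame. Continue popping while the top frame has radius less than $\delta/5$.
> 4. *Working round.* If $\delta\le r$ and the frame is gradual, play $p$ and take one step of its cycle, beginning a new cycle if needed. If $\delta\le r$ and the frame is immediate, run a whole cycle and play its output $z$.

**Lemma 4.3 (Stack invariants).**

1. The anchors of all descendants of a frame $(a,r)$ are within $4r$ of $a$.
2. If $(a,r)$ is popped in round $t$, then $\operatorname{dist}(a,K_t)>r$.
3. Successive root radii more than double, and their sum is at most $4\,\mathsf{OPT}$.
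4. $\|x_t-x_0\|\le9\operatorname{dist}(x_0,K_t)$ for every $t$.

*Proof.* A child has its anchor within $3r$ of $a$ and has radius at most $r/4$. Summing the geometric series gives part 1.

Part 2 holds for the top frame by the test. Any other popped frame has $\delta>5r$, so part 1 gives $\operatorname{dist}(a,K_t)\ge\delta-4r>r$.

A root's radius is twice the distance from $x_0$ to the current set when the root is pushed. With part 2, this gives part 3.

Finally, $x_t$ is the projection of a point within $4r$ of $x_0$, where $r\le2\operatorname{dist}(x_0,K_t)$ is the root radius, or of $x_0$ itself. Nonexpansiveness gives part 4. ∎

**Lemma 4.4 (Number of cycles).** Conditionally on the history when it is pushed, a frame with accuracy $\varepsilon$ begins at most $N(\varepsilon)$ cycles in expectation.

*Proof.* Rescale so that the frame is $(0,1)$. Every set it sees in a working round is admissible.

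Condition on the history at the start of a cycle. An immediate cycle uses a single set. During a gradual cycle, the outputs are $\Pi_t(0)$, which do not depend on that cycle's Gaussians. So the adversary's sets, and whether the cycle is cut short, do not depend on them either. Lemma 4.2 therefore applies, with $K^-$ the set in the first round of the cycle.

Call a cycle successful if it is cut short or its output is durable. Each cycle is successful with conditional probability at least $1/2$.

Suppose a successful cycle is followed by another cycle, whose first set is $K'$. The child of the earlier cycle has been popped, so $\operatorname{dist}(z,K')>\varepsilon$ by Lemma 4.3. Hence $\Phi(K')>\Phi(K^-)+\gamma$. Since $\Phi$ is monotone and lies in $[0,\alpha]$, at most $1+\alpha/\gamma$ cycles are successful. The expected number of cycles is at most twice this. ∎

**Theorem 4.5 (Chasing with projections).** Algorithm 1 stores $O(d\log(eT))$ numbers. It performs $O(d)$ operations per projection and $O(\log(eT))$ further operations per round.

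1. In gradual mode it is $\rho_1$-competitive, with $\rho_1=O(d^3\Lambda^2)$. It makes at most two projections in every round.
2. In immediate mode it is $\rho_0$-competitive, with $\rho_0=O(\sqrt{d\Lambda})$. It makes $\widetilde O(d^{15})$ projections in any one round, and at most $2T+\widetilde O(d^{16})\,\mathbb EJ$ in expectation overall.

Here $J$ is the number of roots. If $\mathsf{OPT}>0$, then $J\le1+\log_2(\mathsf{OPT}/\delta_1)$, where $\delta_1$ is the first positive value of $\operatorname{dist}(x_0,K_t)$.

If a bound $R\ge\mathsf{OPT}$ is known, one may instead start with the root $(x_0,R)$ on the stack. Then $J=1$, and $\mathbb E\,\mathsf M$ is at most $\rho_1R$ or $\rho_0R$, according to the mode.

*Proof.* Each output has the form $x_t=\Pi_t(b_t)$. The point $b_t$ is $x_0$ if the stack is empty, the new center in a working round of an immediate frame, and the top anchor otherwise. Put $b_0=x_0$ and $K_0=\mathbb R^d$. Nonexpansiveness gives
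$$
\|x_t-x_{t-1}\|\le\|b_t-b_{t-1}\|+e_t,\qquad e_t=\|\Pi_t(b_t)-\Pi_{t-1}(b_t)\| .
$$
By (1), $e_t\le\operatorname{dist}(b_t,K_t)$. The sequence $(b_t)$ is a subsequence of a depth-first traversal of the frames, and all roots have anchor $x_0$. We charge both terms to frames.

**Rounds without a surviving root.** A round that starts with an empty stack has $e_t$ at most half the radius of the root it pushes, or $e_t=0$. These terms sum to at most $2\,\mathsf{OPT}$.

A failed round that empties the stack has $e_t\le\delta\le5\operatorname{dist}(x_0,K_t)$, by parts 1 and 2 of Lemma 4.3. This distance is at most half the next root radius, or at most $\mathsf{OPT}$ if no root follows. These terms sum to at most $15\,\mathsf{OPT}$.

**Gradual frames.** Let a gradual frame $(a,r)$ of depth $j$ begin $n$ cycles. It receives three charges.

- Moving $b_t$ to each child and back costs at most $6rn$.
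- A failed round that leaves this frame on top has $e_t\le\delta\le5r$. Each such round pops one of its children, so these rounds cost at most $5rn$.
- In its working rounds, $b_t=a$ and $\operatorname{dist}(a,K_t)\le r$. By (1), $\sum e_t^2\le r^2$ over these rounds. There are at most $n(4^j+M_1+1)$ of them, so they cost at most $r\sqrt{n(4^j+M_1+1)}$.

Now fix a frame of depth $0$ and radius $r$. By Lemma 4.4 and induction, its subtree has at most $N_1^j$ frames of depth $j$ in expectation. Each has radius $\varepsilon_1^jr$. By Jensen's inequality, the expected charge of the subtree is at most
$$
r\sum_{j\ge0}(N_1\varepsilon_1)^j\Big(11N_1+\sqrt{N_1(4^j+M_1+1)}\Big)=O(d^3\Lambda^2)\,r. \tag{5}
$$
Here we used $N_1\varepsilon_1\le1/4$ and (4).

**Immediate roots.** Rescale the root to radius $1$. Let $z_1,\dots,z_n$ be its centers, and put $W=\sum_{i<n}\|z_{i+1}-z_i\|$.

Its working rounds have $e_t=0$. The sequence $(b_t)$ skips the root anchor between consecutive children, so moving among the children costs at most $W+6$. Consider a failed round that pops child $i$ and leaves the root. If $i<n$, then $z_{i+1}\in K_t$, and $e_t\le\|z_{i+1}-z_i\|+4\varepsilon_0$. If $i=n$, then $e_t\le5$. The root's own charge is therefore at most $2W+4\varepsilon_0n+11$.

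Let $c_i$ and $\Phi_i$ be the values of $m(\pi_K)$ and $\Phi(K)$ for the set used in cycle $i$. Lemma 3.1 bounds the relative entropy of each such measure with respect to the preceding one by $\Phi_{i+1}-\Phi_i$. By (F2) and Cauchy–Schwarz,
$$
\sum_{i<n}\|c_{i+1}-c_i\|\le\sum_{i<n}\sqrt{2(\Phi_{i+1}-\Phi_i)/\alpha_0}\le\sqrt{2n}.
$$
Apply Lemma 4.2 conditionally at the start of each cycle, and then use Lemma 4.4. This gives
$$
\mathbb EW\le2N_0\big(\varepsilon_0+\alpha_0^{-1/2}\big)+\sqrt{2N_0}=O(\sqrt{d\Lambda}).
$$
By (5), the subtrees of the children add $O(N_0\varepsilon_0d^3\Lambda^2)=O(\sqrt d)$ in expectation.

**Summing over roots.** Conditionally on the history when it is pushed, a root of radius $r$ and its descendants have expected charge $O(d^3\Lambda^2)r$ in gradual mode and $O(\sqrt{d\Lambda})r$ in immediate mode. The radii sum to at most $4\,\mathsf{OPT}$, which proves both ratios. A root $(x_0,R)$ with $R\ge\mathsf{OPT}$ is never popped, by part 2 of Lemma 4.3. This proves the last statement of the theorem.

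**Resources.** Every round makes at most two projections, except that a cycle of an immediate root makes $M_0$ more. There is at most one such cycle per round, and at most $N_0$ per root in expectation. A frame of depth $j+1$ appears only after $4^j$ rounds. The stack therefore holds $O(\log(eT))$ frames, each with $O(d)$ numbers. ∎

## 5 CONES: sublevel-set projections suffice

Let $f$ be $\mu$-strongly convex. Write $u_t$ and $v_t$ for its minimizer and minimum on $S_t$. We use the phase structure of [17] and replace only the chaser.

A phase begins at a round $p$ by playing $u_p$ and setting $R=0$. The first phase has $p=1$. While $v_t=v_p$, the proposal is $y_t=u_p$. Whenever $v_t-v_p>2R$, a new *epoch* begins with scale $R=v_t-v_p$. It starts a fresh copy of Algorithm 1 with the root $(u_p,\,2\sqrt{R/\mu})$. The proposal $y_t$ is that copy's response to
$$
K_t=S_t\cap\{f\le v_p+2R\}.
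$$
The proposal is played if $\sum_{s<t}f(x_s)+f(y_t)\le tv_t$. Otherwise a new phase begins at $t$. An epoch uses immediate mode if $R>R_0:=GD/(\rho_1^2\log(eT))$, and gradual mode otherwise.

**Theorem 5.1 (Strongly convex CONES).** This algorithm has nonpositive regret at every time, and its expected movement is
$$
O\Big(\sqrt{d\Lambda}\,\sqrt{GD\log(eT)/\mu}\Big).
$$
It stores $O(d\log(eT))$ numbers and minimizes $f$ on $S_t$ once per round. In expectation it makes at most $2T+\widetilde O(d^{16})\log^2(eT)$ projections onto the sets $K_t$.

*Proof.* The phase count follows [17], and we include it for completeness. The inequality $\sum_{s\le t}f(x_s)\le tv_t$ holds by induction, since $v_t$ is nondecreasing. Suppose the phase begun at $p$ rejects its proposal at $s$, and put $\Delta=v_s-v_p$. The failed test gives
$$
\sum_{t=p+1}^s\big(f(y_t)-v_s\big)>p\Delta .
$$
Each term is at most $\Delta$, so $\Delta>0$ and $s>2p$. There are thus at most $1+\log_2T$ phases.

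Within a phase, the scales more than double and are at most that phase's increase in $v_t$. These increases sum to at most $GD$. Cauchy–Schwarz gives
$$
\sum_{\text{epochs}}\sqrt R=O\big(\sqrt{GD\log(eT)}\big). \tag{6}
$$

By strong convexity, every request of an epoch lies within $2\sqrt{R/\mu}$ of $u_p$. Also $u_t\in K_t$. Returning to $u_p$ after the epoch and moving to the next phase's minimizer therefore cost at most $4\sqrt{R/\mu}$.

Apply Theorem 4.5 conditionally at the start of each epoch. By (6), the immediate epochs satisfy the stated bound. The gradual epochs cost $O(\rho_1\sqrt{R_0/\mu})$ per phase, which is $O(\sqrt{GD\log(eT)/\mu})$ in total. Each phase has at most $1+\log_2(GD/R_0)$ immediate epochs, which gives the projection count. ∎

## 6 COCO: losses and constraints revealed after the action

### 6.1 Subgradients and projections

Let the losses be $\mu$-strongly convex, where $\mu=0$ is allowed. After round $t$, the learner receives a subgradient $h_t$ of $f_t$ at $x_t$ with $\|h_t\|\le G$, and it may project onto $S_t$. The adversary may see $x_t$ before choosing $f_t$ and $g_t$.

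Fix $x_1\in X$ and $\lambda>0$, and define
$$
q_t(x)=\langle h_t,x-x_t\rangle+\frac\mu2\|x-x_t\|^2,\qquad 
H_t(x)=\frac\lambda2\|x-x_1\|^2+\sum_{s\le t}q_s(x).
$$
Let $u_t$ and $v_t$ be the minimizer and minimum of $H_t$ on $S_t$, so that $u_0=x_1$ and $v_0=0$. The Hessian of $H_t$ is $(\lambda+\mu t)I$. Hence $H_t$ is described by $O(d)$ numbers, and $u_t$ is one projection.

> **Algorithm 2: Chasing with a value test.** Set $p=0$ and start Algorithm 1 at $u_0$. After round $t$:
>
> 1. If $v_t\ge v_p$, give $S_t$ to the chaser and let $x_{t+1}$ be its response.
> 2. Otherwise, set $p=t$ and $x_{t+1}=u_t$, and restart the chaser at $u_t$.

**Theorem 6.1 (COCO from subgradients and projections).** Let $\rho\in\{\rho_0,\rho_1\}$ be the ratio of the chosen mode.

1. If $\mu>0$ and $\lambda=\mu$, then $\mathsf{Reg}_T=O(G^2\mu^{-1}\log(eT))$ and $\mathbb E\,\mathsf{CCV}_T=O(\rho\,GG_g\mu^{-1}\log(eT))$.
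2. If $\mu=0$ and $\lambda=G\sqrt T/D$, then $\mathsf{Reg}_T=O(GD\sqrt T)$ and $\mathbb E\,\mathsf{CCV}_T=O(\rho\,G_gD\sqrt T)$.

The regret bounds hold on every run. The algorithm stores $O(d\log(eT))$ numbers. Each round makes at most three projections in gradual mode, and $\widetilde O(d^{15})$ in immediate mode.

*Proof.* Consider a phase that starts at $p$ and is reset at $s$. Put $\delta=\|u_s-u_p\|$. Since $u_s$ lies in every set of the phase, part 4 of Lemma 4.3 gives $\|x_t-u_s\|\le10\delta$ for $p<t\le s$. Thus $q_t(u_s)\ge-10G\delta$. Strong convexity of $H_p$ gives
$$
v_p>v_s\ge v_p+\frac{\lambda+\mu p}{2}\,\delta^2-10G(s-p)\delta ,
\qquad\text{so}\qquad 
\delta\le\frac{20G(s-p)}{\lambda+\mu p}.
$$

Let $Q$ be the sum of $\delta$ over all completed phases. If $\mu=0$, then $Q\le20GT/\lambda$. If $\mu>0$, comparing a loss at the endpoints and midpoint of a diameter shows that $D\le4G/\mu$. With $\lambda=\mu$, it follows that
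$$
\delta\le\frac{20G}\mu\min\Big\{1,\frac{s-p}{p+1}\Big\}\le\frac{20G}\mu\log_2\frac{s+1}{p+1}.
$$
In this case $Q\le20G\mu^{-1}\log_2(T+1)$.

At a reset, $v_s\ge v_{s-1}+q_s(u_s)\ge v_p-10G\delta$. Hence $v_T\ge-10GQ$. Since $f_t(x_t)-f_t(x)\le-q_t(x)$ for all $x\in X$,
$$
\mathsf{Reg}_T\le\frac{\lambda D^2}2-v_T\le\frac{\lambda D^2}2+10GQ .
$$

Since $x_{t+1}\in S_t$, we have $[g_t(x_t)]_+\le G_g\|x_{t+1}-x_t\|$. In a completed phase, the chaser's offline cost is at most $\delta$, and the reset moves at most $10\delta$. In the last phase, the offline cost is at most $D$. The requests and the reset time depend on the chaser only through its outputs, so Theorem 4.5 applies conditionally in each phase. Therefore
$$
\mathbb E\,\mathsf{CCV}_T\le G_g\big((\rho+10)\,\mathbb EQ+\rho D\big).
$$
Substitute the two bounds on $Q$. ∎

### 6.2 Two calls per round

In this subsection, the adversary chooses $f_t$ and $g_t$ knowing $x_1,\dots,x_{t-1}$ but not $x_t$. A single perturbed minimizer can then replace the chaser. It may move far, but the next lemma bounds its expected distance from the next set.

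**Lemma 6.2 (A cut raises the perturbed minimum).** Let $K'\subseteq K$ be nonempty compact convex sets, and let $H$ be continuous and strongly convex on $K$. Let $x(y)$ minimize $H-\langle y,\cdot\rangle$ on $K$. Let $\Delta(y)$ be the increase of this minimum when $K$ is replaced by $K'$. If $Y$ has density proportional to $e^{-\|y\|/\theta}$, then
$$
\mathbb E\operatorname{dist}(x(Y),K')\le\mathbb E\Delta(Y)/\theta .
$$

*Proof.* Let $x'(y)$ be the minimizer on $K'$. Both $x$ and $x'$ are Lipschitz gradients of convex functions, and $\nabla\Delta=x-x'$. By mollification, choose a smooth convex $1$-Lipschitz function $\varphi$ within $\eta$ of $\operatorname{dist}(\cdot,K')$. Put $V(y)=\nabla\varphi(x(y))$. Convexity gives
$$
\langle V,\nabla\Delta\rangle\ge\varphi(x)-\varphi(x')\ge\operatorname{dist}(x,K')-2\eta .
$$
The field $V$ is Lipschitz and satisfies $\|V\|\le1$. Almost everywhere, its divergence is the trace of a product of two positive semidefinite matrices, so it is nonnegative. Since $\Delta\ge0$, integration by parts gives
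$$
\mathbb E\langle V,\nabla\Delta\rangle
=\mathbb E\Big[\Delta\Big(\frac{\langle V,Y\rangle}{\theta\|Y\|}-\operatorname{div}V\Big)\Big]\le\frac{\mathbb E\Delta}\theta .
$$
Let $\eta\to0$. ∎

Translate so that $0\in X$. The algorithm runs in epochs, starting with $\lambda=\lambda_0:=G\sqrt T/D$. In an epoch that begins after round $p$, put
$$
H_t(x)=\frac\lambda2\|x\|^2+\sum_{s=p+1}^tf_s(x),\qquad 
B_t=\min_{S_t}H_t-\sum_{s=p+1}^tf_s(x_s).
$$

> **Algorithm 3: Perturbed leader with restarts.** In round $t$:
>
> 1. Draw a fresh $Y_t$ with density proportional to $e^{-d\|y\|/(\lambda D)}$, and play the minimizer of $H_{t-1}-\langle Y_t,\cdot\rangle$ on $S_{t-1}$.
> 2. Compute $B_t$. If $B_t\ge6\lambda D^2$, double $\lambda$ and begin a new epoch.

**Theorem 6.3 (COCO with two calls per round).** Against an adversary that does not see the current action, Algorithm 3 satisfies
$$
\mathbb E\,\mathsf{Reg}_T=O(GD\sqrt T),\qquad \mathbb E\,\mathsf{CCV}_T=O\big(G_gDd\log(eT)\big).
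$$
It solves two constrained minimizations per round. For linear losses these are projections, and the algorithm stores $O(d)$ numbers.

*Proof.* Let $\mathbb E_t$ denote expectation over $Y_t$ alone, and put
$$
Z=\max_{t\le T}\Big|\sum_{s\le t}\big(f_s(x_s)-\mathbb E_sf_s(x_s)\big)\Big| .
$$
Doob's inequality gives $\mathbb EZ\le2GD\sqrt T=2\lambda_0D^2$.

Fix an epoch, and let $\Psi_t=\mathbb E_Y\min_{S_t}(H_t-\langle Y,\cdot\rangle)$. Since $\mathbb EY=0$ and $\mathbb E\|Y\|=\lambda D$, we have $\Psi_t\le\min_{S_t}H_t$ and $\Psi_p\ge-\lambda D^2$.

Define $\Delta(y)$ as in Lemma 6.2 for $H_{t-1}$ and $S_t\subseteq S_{t-1}$, and let $\Delta_t=\mathbb E\Delta(Y)$. For a fixed $y$, let $x$ and $x''$ be the perturbed minimizers before and after round $t$. The old perturbed objective at $x''$ exceeds its minimum by at least $\Delta(y)$, and also by at least $\frac\lambda2\|x''-x\|^2$. The perturbed minimum therefore increases by at least
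$$
\frac{\Delta(y)}2+\frac\lambda4\|x''-x\|^2+f_t(x)-G\|x''-x\|\ \ge\ \frac{\Delta(y)}2+f_t(x)-\frac{G^2}\lambda .
$$
Average over $y$, sum over the epoch, and use $TG^2/\lambda\le\lambda D^2$. This gives
$$
B_t\ge\frac12\sum_{s=p+1}^t\Delta_s-2\lambda D^2-2Z. \tag{7}
$$

**Regret.** Against any point of $S_T$, the regret of the epoch through round $t$ is at most $\lambda D^2/2-B_t$. For a completed epoch this is at most $-5\lambda D^2$. For any epoch, (7) bounds it by $\frac52\lambda D^2+2Z$. If there are at least two epochs, the negative regret of the second-to-last cancels the term $\frac52\lambda D^2$ of the last. Hence $\mathsf{Reg}_T\le\frac52\lambda_0D^2+2Z$.

**Violation.** A completed epoch has $5\lambda D^2\le GDT$, so there are $O(\log(eT))$ epochs. Before the last round of an epoch, $B_t<6\lambda D^2$. By (7), the $\Delta_t$ of those rounds sum to at most $16\lambda D^2+4Z$. Lemma 6.2 gives
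$$
\mathbb E_t\operatorname{dist}(x_t,S_t)\le\min\{D,\ d\Delta_t/(\lambda D)\}.
$$
Over one epoch, these conditional expectations sum to at most $D+16dD+4dZ/(\lambda_0D)$. Sum over the epochs, take expectations, and multiply by $G_g$. ∎

## 7 Conclusion

Polynomially competitive nested chasing is possible with two projections per round and near-linear memory. A horizon-independent number of extra projections per scale improves the ratio to $O(\sqrt{d\log d})$. Two facts make this work. Coarse centers are replaced so rarely that a recursion on scale converges. In addition, the potential that counts those replacements also pays for sampling from a changing set.

Several questions remain open. We do not know whether $\widetilde O(\sqrt d)$ is attainable with near-linear memory and a constant number of projections in every round, or whether randomness is needed. Our CONES algorithm still uses constrained minimization and sublevel-set projections, and we have not analyzed inexact oracles. Finally, Theorem 6.3 needs the whole cumulative loss when the losses are nonlinear. It is unclear whether subgradients, a few projections, and near-linear memory can achieve the same violation.
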